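# ON AN ALGORITHM FOR SPLIT INVERSE PROBLEMS WITHOUT A CONSISTENCY ASSUMPTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the split monotone variational inclusion problem with multiple output sets in real Hilbert spaces. The single-valued operators are only monotone and hemicontinuous, and the problem need not have a solution. We propose a method that converges strongly to the minimum-norm solution of the Yosida relaxation whenever that relaxation is solvable, and tends to infinity in norm otherwise. The relaxation is exact for consistent problems. We bound the error through a source function, which every solvable relaxation has. Up to constant factors in error and cost, the number of applications of the linear operators is worst-case optimal among deterministic methods. So is the number of forward evaluations, for every concave modulus of continuity with $\omega(s)\ge s$ near zero, if the tolerances are matched to the source function. A variant converges to the minimum-norm least-squares solution, if there is one, under an error bound with a prescribed modulus. Without such a condition, no deterministic method always converges to a least-squares solution, even in $\mathbb R^3$.

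**Keywords.** Inconsistent problems; Minimum-norm solution; Oracle complexity; Split inverse problems.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 65K15, 90C60.

## 1. Introduction

Many models in image reconstruction and radiotherapy planning ask for a point that solves one problem while its image under a linear operator solves another. Such a model is called a *Split Inverse Problem* [1]. The oldest example is the *Split Convex Feasibility Problem* (SCFP) of Censor and Elfving [2]:
$$\text{find } x\in C \text{ with } Tx\in Q,$$
where $C,Q$ are closed convex sets and $T$ is bounded and linear. Moudafi [3] replaced the two sets by zero sets of sums of monotone operators.

Uzor et al. [4] allowed several outputs. Let $H_0=H,H_1,\dots,H_N$ be real Hilbert spaces, let $T_i:H\to H_i$ be bounded and linear with $T_0=I$, and let $f_i:H_i\to H_i$ and $F_i:H_i\to2^{H_i}$ be monotone. The *Split Monotone Variational Inclusion Problem with Multiple Output Sets* (SMVIPMOS) is to find
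$$x\in\Omega:=\bigcap_{i=0}^N T_i^{-1}\big((f_i+F_i)^{-1}(0)\big).\tag{1.1}$$

The method of [4] requires co-coercive $f_i$. To weaken this, Ogunleye, Mewomo, Alakoya and Iyiola [5] combined inertia and Mann-type averaging with the self-adaptive Tseng steps
$$y_{n,i}=J^{F_i}_{\lambda_{n,i}}(T_iw_n-\lambda_{n,i}f_iT_iw_n),\qquad u_{n,i}=y_{n,i}-\lambda_{n,i}(f_iy_{n,i}-f_iT_iw_n).$$
Their main result [5, Theorem 4.1] asserts strong convergence to the minimum-norm point of $\Omega$ when $\Omega\ne\emptyset$, the $F_i$ are maximal monotone, and the $f_i$ are monotone and uniformly continuous.

**Remark 1.1.** The assumption $\Omega\neq\emptyset$ is unstable. The system $x=0$, $x-\delta=0$ is an instance of (1.1), and it has no solution for any $\delta\neq0$. The theorem of [5] also gives no rate. Moreover, the step-size bound in [5, Lemma 4.1] is obtained by taking the additive constant of an almost-Lipschitz inequality proportional to $\|T_iw_n-y_{n,i}\|$. For non-Lipschitz operators the multiplicative constant may then depend on $n$, so that argument is incomplete. We use no result of [5].

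Least-squares and regularized formulations of the SCFP are classical [6, 7]. For inconsistent common zero problems, Combettes [8, 9] studied relaxations that contain the *Yosida relaxation* of (1.1):
$$\text{find } x\in\Omega_Y:=\Big\{x\in H:\ \sum_{i=0}^NT_i^*\big(I-J_1^{f_i+F_i}\big)T_ix=0\Big\}.\tag{1.2}$$
It has the same solutions as (1.1) when $\Omega\ne\emptyset$. However, the resolvents of the sums $f_i+F_i$ are usually unavailable.

For a single inclusion with continuous $f$, Muñoz García and Roldán [10] recently added a linesearch to the forward-reflected-backward method of Malitsky and Tam [11]. They prove weak convergence if the steps stay away from zero or $f$ is uniformly continuous on weakly compact sets. Lan and Ouyang [12] obtained separate evaluation counts for the two parts of a Lipschitz variational inequality on a compact set, measured by a gap function; see [13] for Hölder-smooth minimax problems. For linear ill-posed equations, accelerated rates in norm are known under source conditions [14].

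In this paper we use only the operators $T_i$, $T_i^*$, $f_i$ and the resolvents of $F_i$. We prove the following.

1. Consistency and uniform continuity can both be dropped. For monotone hemicontinuous $f_i$ and maximal monotone $F_i$, our iterates converge strongly to the minimum-norm point of $\Omega_Y$ if $\Omega_Y\ne\emptyset$. Otherwise their norms tend to infinity (Theorem 4.1).
2. The error has an explicit bound, and the cost bounds are matched by lower bounds for deterministic methods (Theorem 6.1). For evaluations of $f_i$, the match requires a modulus with $\omega(s)\ge s$ near zero and suitably chosen tolerances. The hard instances are consistent, so inconsistency does not raise the worst-case order.
3. Least-squares solutions, when they exist, can be reached under an error bound with a prescribed modulus (Theorem 5.1). No deterministic method reaches them in general (Theorem 6.2).

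The method is built from known ideas: following a Tikhonov path [15], sliding [12], reflected forward steps [11], and a step test with additive slack [16, 17]. Our source functions adapt variational source conditions [18, 19] to inconsistent problems. The lower bounds use resisting oracles [20], and one hard operator is a non-symmetric relative of the smoothed maximum in [21].

Section 2 collects preliminaries and Section 3 states the method. Section 4 proves the main theorem. Section 5 gives applications, Section 6 gives the worst-case constructions, and Section 7 concludes.

## 2. Preliminaries

We write $J^F_\lambda=(I+\lambda F)^{-1}$. The projection onto a closed convex set $C$ is $P_C$, and its normal cone is $N_C$. An operator $f$ is *hemicontinuous* if $t\mapsto\langle f(x+ty),z\rangle$ is continuous for all $x,y,z$.

**Lemma 2.1.** [22, Chapters 20–25] *Let $F$ be maximal monotone, and let $f$ be monotone, hemicontinuous and everywhere defined. Then:*

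(i) *$f$ is locally bounded and $f+F$ is maximal monotone;*

(ii) *$J_\lambda^F$ and $I-J^F_\lambda$ are everywhere defined and firmly nonexpansive, and $\|z-J^F_\lambda z\|\le\lambda\|b\|$ for $b\in Fz$;*

(iii) *$J^F_\lambda z\to P_{\overline{\operatorname{dom}}F}\,z$ as $\lambda\downarrow0$;*

(iv) *$F^{-1}(0)$ is closed and convex, and it contains $z$ whenever $z_n\rightharpoonup z$, $b_n\in Fz_n$ and $b_n\to0$.*

We also use the fact that a variational inequality with a strongly monotone Lipschitz operator on a nonempty closed convex set has exactly one solution.

**Definition 2.1.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. An operator $f$ *has modulus* $\omega$ if $\|fy-fy'\|\le\omega(\|y-y'\|)$ for all $y,y'$. For $\eta>0$ put
$$K_\omega(\eta)=\omega(t)/t,\qquad\text{where } t>0 \text{ solves } t\,\omega(t)=\eta^2 .$$

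Every uniformly continuous operator on a Hilbert space has a modulus. The function $K_\omega$ is nonincreasing, and $K_\omega(\eta)\ge1$ exactly when $\omega(\eta)\ge\eta$. For $\omega(s)=\Lambda s^\nu$ we have $K_\omega(\eta)=(\Lambda\eta^{\nu-1})^{2/(1+\nu)}$.

Suppose now that each $A_i=f_i+F_i$ is maximal monotone. Give $\mathcal H=\prod_{i=0}^NH_i$ the inner product $\frac1{N+1}\sum_i\langle u_i,u_i'\rangle$, and put
$$Tx=(T_ix)_{i},\qquad A=\prod_iA_i,\qquad R=(I-J_1^A)T,\qquad M=\max_i\|T_i\|.$$
Then $\|T\|\le M$, $M\ge1$, $\Omega=R^{-1}(0)$ and $\Omega_Y=(T^*R)^{-1}(0)$. By Lemma 2.1(ii),
$$\|Rx-Rx'\|^2\le\langle T^*Rx-T^*Rx',x-x'\rangle.\tag{2.1}$$
Thus $T^*R$ is monotone and Lipschitz, and $R$ is constant on the closed convex set $\Omega_Y$. If $\Omega_Y\neq\emptyset$, we write
$$x^*=P_{\Omega_Y}0,\qquad v^*=Rx^*.$$
Since $\Omega\subset\Omega_Y$, problem (1.1) is consistent exactly when $\Omega_Y\neq\emptyset$ and $v^*=0$. In that case $\Omega_Y=\Omega$.

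**Definition 2.2.** For a modulus $\varphi$ and $k\ge0$, let $\varepsilon_k>0$ solve $\varphi(\varepsilon_k)=4^k\varepsilon_k^2$, and put
$$\sigma_k=2^k\varepsilon_k=\sqrt{\varphi(\varepsilon_k)}.$$
We call $\varphi$ a *source function* of the problem if $\Omega_Y\ne\emptyset$, $\|x^*\|^2+\|v^*\|^2\le\sigma_0^2$, and
$$\|x^*\|^2-\|x\|^2\le\varphi(\|Rx-v^*\|)\qquad\text{for all }x\in H.\tag{2.2}$$

The function $\varphi(s)/s^2$ decreases strictly from $\infty$ to $0$. Hence $\varepsilon_k$ is well defined and decreases to $0$. Also $2^k\sigma_k=\varphi(\varepsilon_k)/\varepsilon_k$ is nondecreasing. Therefore
$$\sigma_k\to0,\qquad \sigma_k\le\sigma_{k-1}\le2\sigma_k.\tag{2.3}$$

**Lemma 2.2.** *If $\Omega_Y\ne\emptyset$, the problem has a source function.*

*Proof.* Let $\psi(s)=\sup\{\|x^*\|^2-\|x\|^2:\|Rx-v^*\|\le s\}$. This function is nondecreasing with values in $[0,\|x^*\|^2]$. If $\{y_n\}$ is bounded and $Ry_n\to v^*$, then $T^*Ry_n\to0$. By Lemma 2.1(iv), all weak cluster points lie in $\Omega_Y$, so $\liminf\|y_n\|\ge\|x^*\|$. Hence $\psi(s)\to0$ as $s\downarrow0$. Put
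$$\varphi(s)=\inf_{s'>0}\Big\{\psi(s')+\|x^*\|^2\frac{s}{s'}\Big\}+(1+\|x^*\|+\|v^*\|)s .$$
This is a modulus. Considering $s\le s'$ and $s>s'$ separately gives $\varphi\ge\psi$. Finally, $\sigma_0^2=\varphi(\sigma_0)$ gives $\sigma_0\ge1+\|x^*\|+\|v^*\|$. $\square$

## 3. Proposed Method

We impose the following conditions on the data and on the control sequence.

**Assumption 3.1.** For $i=0,\dots,N$:

(a) $T_i:H\to H_i$ is bounded and linear, with $T_0=I$;

(b) $F_i:H_i\to2^{H_i}$ is maximal monotone;

(c) $f_i:H_i\to H_i$ is monotone and hemicontinuous.

**Assumption 3.2.** The numbers $\beta_k>0$, $k\ge0$, satisfy $\beta_k\to0$ and $\beta_k\le\beta_{k-1}\le2\beta_k$.

The default choice is $\beta_k=2^{-k}$. Throughout, $\alpha_k=4^{-k}$, $a_n=n/6$ and $\theta_n=2/(n+1)$. The first routine works in a single space $H_i$ and applies no linear operator.

---

**Algorithm 1** (the local step $\mathcal L_i(c,g,a,\eta)$, for $c,g\in H_i$ and $a,\eta>0$)

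1: Set $z=y=c$, $s=0$, $\pi=1$, $\tau=\frac12$.

2: Put $\lambda=a\tau$ and compute the trial point
$$y'=J^{F_i}_\lambda\big((1-\tau)z+\tau c-\lambda(g+f_iy)\big).$$

3: If
$$\lambda^2\|f_iy'-f_iy\|^2\le\tfrac18\|y'-y\|^2+\lambda\eta^2,\tag{3.1}$$
accept the trial and replace $(z,y,s,\pi)$ by
$$\big(y'-\lambda(f_iy'-f_iy),\ y',\ (1-\tau)s+\tau y',\ (1-\tau)\pi\big).$$
Otherwise halve $\tau$.

4: If $\pi>\frac12$, **go to 2**. Otherwise return
$$(\tilde y,c^+)=\Big(\frac{s}{1-\pi},\ c+\frac{z-c}{2(1-\pi)}\Big).$$

---

**Algorithm 2**

1: Set $x_0=0\in H$, $v_0=0\in\mathcal H$, $L=1$, $k=1$.

2: Put $m=2^{k+5}L$, $p_0=\bar p_0=x_{k-1}$, and $u_0=\bar u_0=Tx_{k-1}-v_{k-1}$.

3: For $n=1,\dots,m$ compute
$$\begin{aligned}
w_n&=(1-\theta_n)\bar p_{n-1}+\theta_np_{n-1},\\
r_n&=Tw_n-(1-\theta_n)\bar u_{n-1}-\theta_nu_{n-1},\\
p_n&=p_{n-1}-a_nL^{-2}(\alpha_kw_n+T^*r_n),\\
(\tilde u_{n,i},u_{n,i})&=\mathcal L_i(u_{n-1,i},-r_{n,i},a_n,2^{-k}\beta_k),\qquad i=0,\dots,N,\\
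(\bar p_n,\bar u_n)&=(1-\theta_n)(\bar p_{n-1},\bar u_{n-1})+\theta_n(p_n,\tilde u_n).
\end{aligned}$$

4: Check the inequalities
$$\|T(p_n-p_{n-1})\|\le L\|p_n-p_{n-1}\|\quad(1\le n\le m),\qquad\|T^*(u_m-u_0)\|\le L\|u_m-u_0\|.\tag{3.2}$$
If one of them fails, double $L$ and **go to 2**.

5: Put $x_k=\bar p_m$ and $v_k=T\bar p_m-\bar u_m$. Increase $k$ by one and **go to 2**.

---

**Remark 3.1.** No operator norm or modulus of continuity is an input. Unlike the method of [5], ours has inner loops and may reject a trial. All rejected work is included in the counts below.

## 4. Convergence Results

Assumptions 3.1 and 3.2 hold throughout this section. We first analyze the local step.

**Lemma 4.1.** *Algorithm 1 terminates. For every $q\in H_i$ and $b\in A_iq$, its output satisfies*
$$a\langle g+b,\tilde y-q\rangle+\tfrac12\|\tilde y-c\|^2\le\|c-q\|^2-\|c^+-q\|^2+a\eta^2.\tag{4.1}$$
*If $f_i$ has modulus $\omega$, it uses $O(1+aK_\omega(\eta))$ evaluations of $f_i$ and of resolvents of $F_i$, with an absolute implied constant.*

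*Proof.* We drop the index $i$ and number the accepted trials by $j=1,2,\dots$, with $z_0=y_0=c$ and $\pi_0=1$.

*The inequality.* Put $c_j=(1-\tau_j)z_{j-1}+\tau_jc$. The definition of the resolvent gives
$$b_j:=(c_j-z_j)/\lambda_j-g\in(f+F)y_j .$$
For any $q$,
$$2\lambda_j\langle g+b_j,y_j-q\rangle=\|c_j-q\|^2-\|c_j-y_j\|^2-\|z_j-q\|^2+\|z_j-y_j\|^2 .$$
The difference $\|c_j-q\|^2-\|c_j-y_j\|^2$ is affine in $c_j$. With $E_j=\|z_j-q\|^2+\|z_j-y_j\|^2-\|c-q\|^2$, the identity therefore reads
$$\begin{aligned}E_j={}&(1-\tau_j)\big(E_{j-1}-\|z_{j-1}-y_{j-1}\|^2-\|z_{j-1}-y_j\|^2\big)+2\|z_j-y_j\|^2\\&-\tau_j\|y_j-c\|^2-2\lambda_j\langle g+b_j,y_j-q\rangle .\end{aligned}$$
By (3.1),
$$2\|z_j-y_j\|^2\le\tfrac12\|z_{j-1}-y_{j-1}\|^2+\tfrac12\|z_{j-1}-y_j\|^2+2\lambda_j\eta^2.$$
Since $\tau_j\le\frac12$, we obtain $E_j\le(1-\tau_j)E_{j-1}-\tau_jB_j$, where
$$B_j=\|y_j-c\|^2+2a\langle g+b_j,y_j-q\rangle-2a\eta^2 .$$
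Divide by $\pi_j$ and sum, using $E_0=0$ and $\tau_j/\pi_j=1/\pi_j-1/\pi_{j-1}$. This gives
$$\sum_{j\le l}\frac{\tau_j}{\pi_j}B_j\le-\frac{E_l}{\pi_l},\qquad\sum_{j\le l}\frac{\tau_j}{\pi_j}=\frac{1-\pi_l}{\pi_l}.\tag{4.2}$$

Suppose the routine stops after $l$ accepted trials. Then $\tilde y$ is the average of the $y_j$ with weights proportional to $\tau_j/\pi_j$. Monotonicity gives $\langle b_j,y_j-q\rangle\ge\langle b,y_j-q\rangle$. By (4.2) and convexity,
$$\|\tilde y-c\|^2+2a\langle g+b,\tilde y-q\rangle-2a\eta^2\le\frac{\|c-q\|^2-\|z_l-q\|^2}{1-\pi_l}\le2\big(\|c-q\|^2-\|c^+-q\|^2\big).$$
The last step holds because $c^+$ is the convex combination of $c$ and $z_l$ with weight $\frac1{2(1-\pi_l)}\le1$ on $z_l$. This is (4.1).

*Termination.* Suppose the routine never stops. Then $\pi_j>\frac12$ for all $j$, so $\sum\tau_j\le\sum\tau_j/\pi_j\le1$. Hence infinitely many trials are rejected and $\lambda\to0$. We claim that, along the trials, $z$ converges strongly and $\lambda fy\to0$. This is clear if only finitely many trials are accepted, so assume that infinitely many are.

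Fix $q\in\operatorname{dom}F$ and $\xi\in Fq$. Choose $\varrho,C_0>0$ with $\|f(q+h)\|\le C_0$ for $\|h\|\le\varrho$. Use $\langle fy-f(q+h),y-q-h\rangle\ge0$ and maximize over $h$ to get
$$\langle fy,y-q\rangle\ge\varrho\|fy\|-C_0(\|y-q\|+\varrho).$$
Also $\langle b_j-fy_j,y_j-q\rangle\ge\langle\xi,y_j-q\rangle$. The quadratic term of $B_j$ absorbs the terms linear in $\|y_j-q\|$, so $B_j\ge2a\varrho\|fy_j\|-C_1$ for a constant $C_1$.

Since $E_l\ge\|z_l-q\|^2-\|c-q\|^2$, (4.2) shows that $\{z_j\}$ is bounded and $\sum\lambda_j\|fy_j\|<\infty$. The step never increases. Hence $\lambda fy\to0$ and $\sum\lambda_j\|fy_{j-1}\|<\infty$. It follows that the numbers
$$\delta_j:=\|z_j-J^F_{\lambda_j}z_{j-1}\|\le\lambda_j\|fy_j-fy_{j-1}\|+\tau_j\|z_{j-1}-c\|+\lambda_j\|g+fy_{j-1}\|$$
are summable.

Fix $l$, and put $z'_l=z_l$ and $z'_j=J^F_{\lambda_j}z'_{j-1}$ for $j>l$. By Lemma 2.1(ii), $\|z_j'-z'_{j-1}\|/\lambda_j$ is nonincreasing. As $\sum\lambda_j<\infty$, the sequence $\{z_j'\}$ converges. Moreover $\|z_j-z_j'\|\le\sum_{j'>l}\delta_{j'}$. Letting $l\to\infty$ shows that $\{z_j\}$ is Cauchy, which proves the claim.

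By the claim and Lemma 2.1(ii), (iii), the trial points converge. Local boundedness makes $f$ bounded on them. The left side of (3.1) is then $O(\lambda^2)$, so every sufficiently late trial is accepted. This is a contradiction.

*The count.* Let $t\omega(t)=\eta^2$ and $K=\omega(t)/t$, and suppose $\lambda\le1/(3K)$. If $\|y'-y\|\le t$, the left side of (3.1) is at most $\lambda\omega(t)^2/K=\lambda\eta^2$. Otherwise, by concavity, it is at most $\lambda^2K^2\|y'-y\|^2\le\frac19\|y'-y\|^2$. So the trial is accepted.

Thus $\tau$ never falls below $\tau_*=\min\{\frac12,\frac1{6aK}\}$. At most $1+1/\tau_*$ trials are accepted and at most $\log_2(1/\tau_*)$ are rejected. Each needs one resolvent and one new value of $f$. $\square$

The inequalities (3.2) hold once $L\ge M$. Hence Algorithm 2 is well defined, and $L\le2M$ throughout.

Let $\hat x_k$ be the unique solution of $\alpha_kx+T^*Rx=0$, and let $\hat v_k=R\hat x_k$. Put
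$$\zeta_k=(x_k,v_k),\qquad\hat\zeta_k=(\hat x_k,\hat v_k),\qquad|(x,v)|_k=\big(\|x\|^2+4^k\|v\|^2\big)^{1/2}.$$
These norms increase with $k$. When $\Omega_Y\ne\emptyset$, put $\zeta^*=(x^*,v^*)$.

**Lemma 4.2.** *For $k\ge1$,*
$$|\zeta_k-\hat\zeta_k|_k\le\tfrac14|\zeta_{k-1}-\hat\zeta_k|_0+\sqrt2\,\beta_k .$$

*Proof.* Consider the run of Step 3 that produces $\zeta_k$, so that (3.2) holds. Write $\alpha=\alpha_k$, $\eta=2^{-k}\beta_k$ and $q=T\hat x_k-\hat v_k$. Then $\hat v_k\in Aq$. Define
$$\Phi(p,u)=\tfrac12\|Tp-u\|^2+\tfrac\alpha2\|p\|^2,\qquad\Gamma_n=\Phi(\bar p_n,\bar u_n)-\Phi(\hat x_k,q)+\langle\hat v_k,\bar u_n-q\rangle .$$
The function $\Phi$ is quadratic and $\nabla\Phi(\hat x_k,q)=(0,-\hat v_k)$. Hence
$$2\Gamma_m=\alpha|\zeta_k-\hat\zeta_k|_k^2.\tag{4.3}$$

At the point $X_n=(w_n,Tw_n-r_n)$, the gradient of $\Phi$ is $(G_n,-r_n)$, where $G_n=\alpha w_n+T^*r_n$. Moreover
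$$(\bar p_n,\bar u_n)-X_n=\theta_n(p_n-p_{n-1},\ \tilde u_n-u_{n-1}).$$
Put $D_n=L^2\|p_n-p_{n-1}\|^2+\|\tilde u_n-u_{n-1}\|^2$, and let $\ell_n\le\Phi$ be the linearization of $\Phi$ at $X_n$. By (3.2) and $\alpha\le L^2$,
$$\begin{aligned}\Phi(\bar p_n,\bar u_n)&\le\ell_n(\bar p_n,\bar u_n)+\tfrac32\theta_n^2D_n\\&\le(1-\theta_n)\Phi(\bar p_{n-1},\bar u_{n-1})+\theta_n\big[\Phi(\hat x_k,q)+\langle G_n,p_n-\hat x_k\rangle-\langle r_n,\tilde u_n-q\rangle\big]+\tfrac32\theta_n^2D_n .\end{aligned}$$
Let $S_n=n(n+1)/12$. Then $S_n\theta_n=a_n$, $S_n(1-\theta_n)=S_{n-1}$ and $3S_n\theta_n^2\le1$. Therefore
$$S_n\Gamma_n-S_{n-1}\Gamma_{n-1}\le a_n\langle G_n,p_n-\hat x_k\rangle+a_n\langle\hat v_k-r_n,\tilde u_n-q\rangle+\tfrac12D_n .$$
Use $a_nG_n=L^2(p_{n-1}-p_n)$, and average (4.1) over $i$. The right side is then at most
$$\tfrac{L^2}2\big(\|p_{n-1}-\hat x_k\|^2-\|p_n-\hat x_k\|^2\big)+\|u_{n-1}-q\|^2-\|u_n-q\|^2+a_n\eta^2 .$$

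Put $d=u_m-u_0$. Since $q-u_0=T(\hat x_k-x_{k-1})-(\hat v_k-v_{k-1})$, the last test in (3.2) gives
$$\|u_0-q\|^2-\|u_m-q\|^2=2\langle d,q-u_0\rangle-\|d\|^2\le\big(L\|\hat x_k-x_{k-1}\|+\|\hat v_k-v_{k-1}\|\big)^2 .$$
Summing over $n$ yields
$$2\Gamma_m\le\frac{5L^2}{S_m}|\zeta_{k-1}-\hat\zeta_k|_0^2+2\eta^2.$$
Finally, $S_m\ge m^2/12\ge80L^2/\alpha$ and $\eta^2=\alpha\beta_k^2$. The result follows from (4.3). $\square$

**Lemma 4.3.**

(i) *The sequence $\{\|\hat x_k\|\}$ is nondecreasing, and $|\hat\zeta_k-\hat\zeta_{k-1}|_k\le\|\hat x_k\|$.*

(ii) *If $\Omega_Y=\emptyset$, then $\|\hat x_k\|\to\infty$.*

(iii) *If $\varphi$ is a source function, then $|\hat\zeta_k-\zeta^*|_k\le\sigma_k$.*

*Proof.* (i) Apply (2.1) to $\hat x_k$ and $\hat x_{k-1}$, and use $\alpha_{k-1}=4\alpha_k$. This gives
$$0\le|\hat\zeta_k-\hat\zeta_{k-1}|_k^2\le3\langle\hat x_{k-1},\hat x_k-\hat x_{k-1}\rangle\le\tfrac34\|\hat x_k\|^2 .$$
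Both assertions follow.

(ii) Otherwise $\{\hat x_k\}$ is bounded by (i), and $T^*R\hat x_k=-\alpha_k\hat x_k\to0$. A weak cluster point would lie in $\Omega_Y$.

(iii) Put $\rho=\|\hat v_k-v^*\|$. By (2.1),
$$2\cdot4^k\rho^2\le-2\langle\hat x_k,\hat x_k-x^*\rangle=\|x^*\|^2-\|\hat x_k\|^2-\|\hat x_k-x^*\|^2 .$$
Together with (2.2), this gives $4^k\rho^2\le|\hat\zeta_k-\zeta^*|_k^2\le\varphi(\rho)$. Hence $\rho\le\varepsilon_k$, and so $\varphi(\rho)\le\sigma_k^2$. $\square$

We can now prove the main result.

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold, and let $\{(x_k,v_k)\}$ be generated by Algorithm 2.*

(i) *If $\Omega_Y\neq\emptyset$, then $x_k\to x^*=P_{\Omega_Y}0$ and $v_k\to v^*$ strongly. In particular, if (1.1) is consistent, then $\{x_k\}$ converges strongly to its minimum-norm solution.*

(ii) *If $\Omega_Y=\emptyset$, then $\|x_k\|\to\infty$.*

(iii) *For every source function $\varphi$ and every $k\ge0$,*
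$$\big(\|x_k-x^*\|^2+4^k\|v_k-v^*\|^2\big)^{1/2}\le3(\sigma_k+\beta_k).$$

(iv) *Computing $x_1,\dots,x_k$ takes $O(M2^k)$ applications of each $T_i$ and $T_i^*$. If $f_i$ has modulus $\omega_i$, it takes*
$$O\big(M2^k+M^24^kK_{\omega_i}(2^{-k}\beta_k)\big)$$
*evaluations of $f_i$ and of resolvents of $F_i$. The implied constants are absolute.*

*Proof.* We begin with (iii). Put $e_k=|\zeta_k-\zeta^*|_k$. Lemma 4.2 and the triangle inequality give
$$e_k\le\tfrac14e_{k-1}+\tfrac54|\hat\zeta_k-\zeta^*|_k+\sqrt2\,\beta_k.\tag{4.4}$$
We have $e_0\le\sigma_0$. If $e_{k-1}\le3(\sigma_{k-1}+\beta_{k-1})$, then (2.3), Assumption 3.2 and Lemma 4.3(iii) yield
$$e_k\le\big(\tfrac32+\tfrac54\big)\sigma_k+\big(\tfrac32+\sqrt2\big)\beta_k\le3(\sigma_k+\beta_k).$$
This proves (iii). Part (i) follows by Lemma 2.2.

For (ii), put $d_k=|\zeta_k-\hat\zeta_k|_k$. Lemmas 4.2 and 4.3(i) give
$$d_k\le\tfrac14d_{k-1}+\tfrac14\|\hat x_k\|+\sqrt2\beta_k.$$
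Since $\|\hat x_k\|$ is nondecreasing, $d_k\le\frac13\|\hat x_k\|+o(1)$. Hence $\|x_k\|\ge\frac23\|\hat x_k\|-o(1)$, which tends to infinity by Lemma 4.3(ii).

For (iv), one run of Steps 2–5 uses $O(m)$ applications of the linear operators. By Lemma 4.1, a run with index at most $k$ uses $O(m+m^2K_{\omega_i}(2^{-k}\beta_k))$ evaluations in $H_i$. There is one successful run for each index $j\le k$, and it has $m\le2^{j+6}M$. The failed runs have distinct values $L\in\{1,2,4,\dots\}$ below $M$, and $m\le2^{k+5}L$. Summing geometric series gives $\sum m=O(M2^k)$ and $\sum m^2=O(M^24^k)$. $\square$

## 5. Applications

### 5.1. Split variational inequalities and split minimization

Take $F_i=N_{C_i}$, with $C_i$ nonempty, closed and convex. Then (1.1) is the split variational inequality problem with multiple output sets, and the resolvents in Algorithm 1 are the projections $P_{C_i}$. Theorem 4.1 applies to all monotone hemicontinuous $f_i$, whether or not the inequalities are compatible.

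Next take $f_i=\nabla g_i$ and $F_i=\partial G_i$. Here $g_i$ is convex, continuous and Gâteaux differentiable, and $G_i$ is proper, convex and lower semicontinuous. Then $\Omega_Y$ is the set of minimizers of
$$x\mapsto\sum_{i=0}^N\min_{u\in H_i}\big\{g_i(u)+G_i(u)+\tfrac12\|T_ix-u\|^2\big\}.$$
Algorithm 2 converges strongly to the minimizer of least norm whenever a minimizer exists. Neither the Lipschitz gradients nor the consistency assumed in [5, Theorem 5.2] are needed.

### 5.2. Least-squares solutions

Suppose that each $Z_i=A_i^{-1}(0)$ is nonempty. Another natural replacement for $\Omega$ is
$$\Omega_{LS}=\operatorname*{argmin}_{x\in H}\sum_{i=0}^N\operatorname{dist}^2(T_ix,Z_i).$$
This is the set $\Omega_Y$ of the *least-squares problem*, in which $A_i$ is replaced by $N_{Z_i}$. The projections $P_{Z_i}$ are unavailable, so we approach them by rescaling $A_i$.

Fix a modulus $\mu$. We say that $A_i$ has a *$\mu$-error bound* if, for every bounded set $B\subset H_i$, there are $C,\kappa>0$ such that
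$$\operatorname{dist}(y,Z_i)\le C\mu(\|b\|)^\kappa\qquad\text{whenever } y\in B,\ b\in A_iy,\ \|b\|\le1 .$$
The choice $\mu(s)=s$ covers all Hölder error bounds. By the Łojasiewicz inequality [23, Corollary 2.6.7], it covers every semialgebraic maximal monotone operator with a zero in finite dimensions.

**Theorem 5.1.** *Let Assumptions 3.1 and 3.2 hold. Suppose that each $A_i$ has a zero and a $\mu$-error bound, and that $\Omega_{LS}\neq\emptyset$. Choose $\gamma_k\ge k$ with $\mu(k/\gamma_k)\le1/k!$. Run Algorithm 2 with $(\gamma_kf_i,\gamma_kF_i)$ in place of $(f_i,F_i)$ while computing $x_k$. Then*
$$\|x_k-P_{\Omega_{LS}}0\|=O(\sigma_k+\beta_k)\to0,$$
*where $\sigma_k$ comes from any source function of the least-squares problem and the constant depends on the problem. The number of applications of each $T_i$ and $T_i^*$ is still $O(M2^k)$.*

*Proof.* Let $\zeta^*$ and $\hat\zeta_k$ refer to the least-squares problem. Put $R_k=(I-J^A_{\gamma_k})T$ and $h_k=R_k\hat x_k-\hat v_k$.

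Fix $i$, and write $z=T_i\hat x_k$, $y=J^{A_i}_{\gamma_k}z$ and $d=\operatorname{dist}(z,Z_i)$. Firm nonexpansiveness gives
$$\|y-P_{Z_i}z\|^2+\|z-y\|^2\le d^2.$$
By Lemma 4.3(iii), $z$, $d$ and $y$ are therefore bounded in $k$. For large $k$, the vector $(z-y)/\gamma_k\in A_iy$ has norm at most $k/\gamma_k\le1$. Since $d-\|z-y\|\le\operatorname{dist}(y,Z_i)$, we get
$$\|y-P_{Z_i}z\|^2\le2d\operatorname{dist}(y,Z_i)\le2dC(k!)^{-\kappa}.$$
Hence $8^k\|h_k\|\to0$.

Let $\check x_k$ solve $\alpha_kx+T^*R_kx=0$. Put $\check\zeta_k=(\check x_k,R_k\check x_k)$ and $\Delta=\check x_k-\hat x_k$. Then
$$\alpha_k\Delta+T^*(R_k\check x_k-R_k\hat x_k)=-T^*h_k.$$
By (2.1) for $R_k$,
$$\alpha_k\|\Delta\|^2+\|R_k\check x_k-R_k\hat x_k\|^2\le M\|h_k\|\|\Delta\| .$$
It follows that $|\check\zeta_k-\hat\zeta_k|_k\le(M4^k+2^k)\|h_k\|=o(2^{-k})$. Since $\sigma_k\ge2^{-k}\sigma_0$, Lemma 4.3(iii) gives $|\check\zeta_k-\zeta^*|_k\le C'\sigma_k$ for some $C'\ge1$.

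The proof of Lemma 4.2 allows any starting pair, so the lemma applies to $\gamma_kA$. Thus (4.4) holds with $\check\zeta_k$ in place of $\hat\zeta_k$. The same induction gives $e_k\le3(C'\sigma_k+\beta_k)$. The count of linear applications in Theorem 4.1(iv) does not depend on $A$. $\square$

## 6. Worst-Case Illustrations

A *deterministic method* learns about the problem by calling $T_i$, $T_i^*$, $f_i$ and $J^{F_i}_\lambda$. Its arguments, its values of $\lambda>0$ and its outputs may be arbitrary functions of the earlier answers.

Fix $M\ge1$ and moduli $\varphi,\omega$, all known to the method. Let $\mathcal P$ be the class of *consistent* problems satisfying Assumption 3.1 with $N=2$, $H_i=\ell_2$ and $\|T_i\|\le M$, whose $f_i$ have modulus $\omega$, and for which $\varphi$ is a source function.

**Theorem 6.1.** *Let $k\ge3$, and consider a deterministic method that returns a point $\bar x$.*

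(i) *If it makes at most $M2^k/28$ calls to $T_1$ and $T_1^*$ in total, then $\|\bar x-x^*\|\ge\sigma_k/2$ on some problem in $\mathcal P$.*

(ii) *If $K:=K_\omega(\varepsilon_k)\ge1$ and it makes at most $KM^24^k/256$ calls to $f_1$, then $\|\bar x-x^*\|\ge\sigma_k/16$ on some problem in $\mathcal P$.*

*In each part, any finite number of other calls is allowed.*

*Proof.* Write $\sigma=\sigma_k$ and $\varepsilon=\varepsilon_k=2^{-k}\sigma$. Concavity gives $\varphi(s)\ge\sigma^2\min\{1,s/\varepsilon\}$. So $\varphi$ is a source function of a consistent problem as soon as
$$\|x^*\|\le\sigma\quad\text{and}\quad\|x^*\|^2-\|x\|^2\le\sigma^2\|Rx\|/\varepsilon\ \text{ for all }x.\tag{6.1}$$
Operators $f_i,F_i$ not specified below are zero.

(i) Put $n=\lfloor M2^k/7\rfloor\ge1$ and $t=\sigma/\sqrt n$. The method makes at most $n/2$ calls to $T_1$ and $T_1^*$. Take orthonormal families $(e_j)_{j=1}^n$ and $(e_j')_{j=1}^n$, with $e_1'$ fixed in advance, and put $e_0=0$. Let
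$$T_1x=\frac M2\sum_{j=1}^n\langle x,e_j-e_{j-1}\rangle e_j',\qquad F_1=N_{\{Mte_1'/2\}},\qquad T_2=I.$$
Then $\|T_1\|\le M$, $x^*=t\sum_je_j$ and $\|x^*\|=\sigma$.

For $h=x^*-x$, telescoping gives $|\langle h,e_j\rangle|\le2\sqrt n\|T_1h\|/M$, and $\|T_1h\|=\sqrt3\|Rx\|$. Hence
$$\|x^*\|^2-\|x\|^2\le2\langle x^*,h\rangle\le\frac{4\sqrt3\,n\sigma}{M}\|Rx\|\le2^k\sigma\|Rx\|.$$
This is (6.1).

After the $l$th call to $T_1$ or $T_1^*$ is made, choose $e_l$ and $e'_{l+1}$ orthogonal to the arguments of the first $l$ such calls. All later vectors will also be orthogonal to these arguments. The answer therefore involves only terms with $j\le l$, which are already determined. At the end, choose the remaining $e_j$ orthogonal to $\bar x$ as well. There are at least $n/2$ of them, so $\|\bar x-x^*\|^2\ge\sigma^2/2$.

(ii) Let $t\omega(t)=\varepsilon^2$, so that $K=\varepsilon^2/t^2$. Put
$$\rho=\frac{\omega(t)}2=\frac{\varepsilon^2}{2t}\ge\frac\varepsilon2,\qquad n=\Big\lfloor\frac{KM^24^k}{64}\Big\rfloor=\Big\lfloor\frac{M^2\sigma^2}{64t^2}\Big\rfloor\ge1 .$$
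The method makes at most $n/2$ calls to $f_1$.

*The operator.* Now let $e_0,\dots,e_n$ be orthonormal, with $e_0$ fixed in advance. For $1\le j\le n$ put
$$g_j=\frac\varepsilon2e_0-\rho e_j,\qquad s_j(z,w)=\langle g_j,z\rangle+\frac{\varepsilon^2}2(1-w_1-\dots-w_j).$$
Let $\Sigma=\{w\in\mathbb R^n_+:\sum_jw_j\le1\}$. For $d\in\mathbb R^n$ we have
$$2\sum_jd_j(d_1+\dots+d_j)=\|d\|^2+\Big(\sum_jd_j\Big)^2=:Q(d).$$
So the affine map $-s(z,\cdot)$ is strongly monotone, and exactly one $w=w(z)\in\Sigma$ satisfies
$$\sum_js_j(z,w)(w_j'-w_j)\le0\qquad\text{for all }w'\in\Sigma.\tag{6.2}$$
Define $fz=\sum_jw_j(z)g_j$.

Let $d=w(z)-w(z')$. Adding the two inequalities (6.2), and using $\varepsilon/2\le\rho$, gives
$$\langle fz-fz',z-z'\rangle\ge\frac{\varepsilon^2}4Q(d),\qquad\|fz-fz'\|^2\le\rho^2Q(d)\le3\rho^2 .$$
Since $4\rho^2/\varepsilon^2=K$, the operator $f$ is monotone and
$$\|fz-fz'\|\le\min\{K\|z-z'\|,\omega(t)\}\le\omega(\|z-z'\|).$$

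*The problem.* Take $T_1=T_2=MI$, $f_1=f$ and $F_2=N_{e_0^\perp}$. We have $fz=0$ exactly when $w(z)=0$, that is, when $s_j(z,0)\le0$ for all $j$. Thus
$$\Omega=\{x\perp e_0:\ \langle Mx,e_j\rangle\ge t\text{ for }1\le j\le n\}.$$
Hence $z^*:=Mx^*=t\sum_{j\ge1}e_j$, and $\|z^*\|\le M\sigma/8$.

Given $x$, put $z=Mx$, $y=J_1^fz$ and $r=\sqrt3\|Rx\|$. Then $r^2=\|fy\|^2+\langle z,e_0\rangle^2$. If $r\ge\varepsilon/2$, then (6.1) follows from $\|x^*\|^2\le\sigma^2/64$.

Suppose $r<\varepsilon/2$. The $e_0$-component of $fy$ shows that $\sum_jw_j(y)\le2r/\varepsilon<1$. So (6.2) forces $s_j(y,w(y))\le0$ for every $j$. Since $|\langle y,e_0\rangle|\le2r$, this gives $\rho(t-\langle y,e_j\rangle)\le2\varepsilon r$, that is, $t-\langle y,e_j\rangle\le4tr/\varepsilon$. Using $\|z-y\|\le r$ and $\varepsilon\le M\sigma$, we obtain
$$\|z^*\|^2-\|z\|^2\le2\langle z^*,z^*-y\rangle+2\|z^*\|r\le\frac{8\|z^*\|^2r}{\varepsilon}+2\|z^*\|r\le\frac{3M^2\sigma^2r}{8\varepsilon}.$$
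As $3\sqrt3<8$, (6.1) holds.

*The resisting oracle.* Suppose $l\ge1$ and $z\perp e_j$ for all $j\ge l$. If $w_j(z)>0$ for some $j>l$, then $s_l-s_j=\frac{\varepsilon^2}2(w_{l+1}+\dots+w_j)>0$. Moving mass from $j$ to $l$ would violate (6.2). Therefore $w(z)$ solves (6.2) with $n$ replaced by $l$, and $fz$ is determined by $z,e_0,\dots,e_l$.

As in (i), choose $e_l$ after the $l$th call to $f_1$, orthogonal to the arguments of the first $l$ such calls. Choose the remaining vectors orthogonal to all these arguments and to $\bar x$. Then
$$\|\bar x-x^*\|^2\ge\frac{nt^2}{2M^2}\ge\frac{\sigma^2}{256}.\qquad\square$$

**Remark 6.1.** We compare these bounds with Theorem 4.1.

(1) The choice $\beta_k=\sigma_k$ is allowed by (2.3). It gives error at most $6\sigma_k$ and attains both lower bounds at once, up to absolute factors in error and cost.

(2) The default $\beta_k=2^{-k}$ requires no knowledge of $\varphi$ and gives error at most $3(1+\sigma_0^{-1})\sigma_k$. It attains the order in (i). It also attains the order in (ii) when $\omega(s)=\Lambda s$ with $\Lambda\ge1$.

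(3) Let $\varphi(s)=Cs^\kappa$ and $\omega(s)=\Lambda s^\nu$, with $\kappa,\nu\in(0,1]$ and $\Lambda\ge1$. As $\delta\to0$, reaching $\|x-x^*\|\le\delta$ takes
$$\Theta\big(\delta^{1-2/\kappa}\big)\ \text{linear applications}\quad\text{and}\quad\Theta\big(\delta^{\,2-8/(\kappa(1+\nu))}\big)\ \text{forward evaluations}.$$

(4) The method of [5] makes a bounded number of calls to $f_1$ per application of $T_1$. When $K\ge1$, part (ii) shows that such a method needs at least of order $M^24^k$ applications of $T_1$ in the worst case. This is the square of our count.

Our last result shows that $\Omega_Y$ cannot be replaced by $\Omega_{LS}$ in Theorem 4.1, whichever deterministic method is used. In particular, the error bound cannot be omitted from Theorem 5.1.

**Theorem 6.2.** *Let $N=1$, $H=\mathbb R^3$, $H_1=\mathbb R$, $T_1x=x^{(2)}$, $f_0=0$, $f_1=0$ and $F_1=N_{\{0\}}$. For every deterministic method there is a convex function $g:\mathbb R^3\to\mathbb R$ with the following property. For $F_0=\partial g$, the sets $Z_0$ and $\Omega_{LS}$ are nonempty, but the sequence generated by the method does not converge to a point of $\Omega_{LS}$.*

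*Proof.* Only $F_0$ is unknown. By repeating outputs and adding dummy calls, we may assume that step $k$ asks for one value $J_{\lambda_k}^{F_0}z_k$ and then outputs $x_k$.

For $m\ge0$ let $h_m=2-2^{-m}$, and let $s_m\in\{0,1\}$ be the parity of $m$. Define
$$Q_m=\operatorname{conv}\{(s_m,h_m),\ (1-s_m,h_{m+1}),\ (0,2),\ (1,2)\}\subset\mathbb R^2 .$$
These sets decrease, and the only lowest point of $Q_m$ is $(s_m,h_m)$.

Start with $m=0$, $I_0=[0,1]$ and $g_0=0$. At step $k$, choose a nondegenerate closed interval $I_k\subset I_{k-1}$ that omits $z_k^{(3)}$. Put $C_k=Q_m\times I_k$ and
$$g_k=\max\{g_{k-1},\ c_k\operatorname{dist}^2(\cdot,C_k)\}.$$
Here $c_k\in(0,1]$ is so small that $c_k\operatorname{dist}^2(y_j,C_k)\le g_j(y_j)$ for all earlier answers $y_j$. Answer $y_k=J^{\partial g_k}_{\lambda_k}z_k$.

Since $0\le g_k\le\operatorname{dist}^2(\cdot,C_k)$, we have $\partial g_k=\{0\}$ on $C_k$. As $z_k\notin C_k$, it follows that $y_k\notin C_k$. Thus $g_k(y_k)>0$, and the later constants can be chosen as required. After seeing $x_k$, increase $m$ by one if $|x_k^{(1)}-s_m|\le\frac14$.

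The set $C=\bigcap_kC_k$ is nonempty and compact. The function $g=\sup_kg_k$ is convex, satisfies $0\le g\le\operatorname{dist}^2(\cdot,C)$, and vanishes exactly on $C$. So $Z_0=C$, and $\Omega_{LS}\ne\emptyset$ by coercivity. Moreover $g\ge g_k$ and $g(y_k)=g_k(y_k)$. Hence $y_k$ minimizes $g+\|\cdot-z_k\|^2/(2\lambda_k)$, and every answer is correct for $F_0=\partial g$.

If $m$ increases infinitely often, then $x_k^{(1)}$ comes within $\frac14$ of both $0$ and $1$ infinitely often. In that case $\{x_k\}$ diverges.

Otherwise $m$ has a final value and $C=Q_m\times\bigcap_kI_k$. For $c\in C$, the minimum of $\|x-c\|^2+(x^{(2)})^2$ over $x$ is $(c^{(2)})^2/2$, and the minimizer has $x^{(1)}=c^{(1)}$. So every point of $\Omega_{LS}$ has first coordinate $s_m$. But $|x_k^{(1)}-s_m|>\frac14$ for all large $k$. $\square$

## 7. Concluding Remark

For the SMVIPMOS with monotone hemicontinuous forward operators, one method converges strongly to the minimum-norm solution of the Yosida relaxation whenever there is one, and diverges in norm otherwise. For consistent problems its limit is the minimum-norm solution sought in [5]. Under the conditions of Theorem 6.1 and Remark 6.1, its two costs have the best possible worst-case order. Least-squares solutions can be reached under a prescribed error bound, but not in general.

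Our lower bounds concern deterministic methods, and those of Theorem 6.1 use infinite-dimensional spaces. We have not optimized the constants or tested the method numerically. For non-Lipschitz operators, we do not know whether the optimal number of forward evaluations can be attained without matching $\{\beta_k\}$ to the source function.
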